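\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\xn}{x_\natural}
\newcommand{\dM}{d_{\M}}
\newcommand{\qI}{q_{\mathrm I}}
\newcommand{\qII}{q_{\mathrm{II}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Analysis of Manifold Traversal\\ by One Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold traversal denoises a point near a $d$-dimensional submanifold of $\R^D$ by walking on a graph of landmarks. Wang et al.\ (2025) proved that gradient steps, together with one jump along a ``tunnel'' edge, reach the clean signal to near-optimal accuracy, and they bounded the cost of the walk. We give a short proof of their full theorem, including its explicit constants. There are three simplifications: (i) \emph{one descent inequality} handles both gradient phases; (ii) near the clean signal, the noise needs to be controlled in only \emph{one tangent space}; (iii) \emph{one Euclidean packing bound} counts both neighbors and landmarks. The proof uses no comparison geometry and no Gaussian process theory. Its probabilistic content is a chi-square tail bound and a union bound.
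\end{abstract}

\section{Introduction}

\emph{Manifold denoising} asks us to recover a point $\xn$ of a $d$-dimensional manifold $\M\subset\R^D$ from an observation $x=\xn+z$. For Gaussian noise of standard deviation $\sigma$, the natural target is an error of order $\sigma\sqrt d$. Scanning a fine net of $\M$ achieves this, but is slow. Wang et al.\ \cite{wang} replace the scan by a walk on the net, in three phases. Gradient steps lead to an approximate critical point of the distance to $x$. A tunnel edge then leads to the vicinity of $\xn$, and further gradient steps refine the estimate.

Their main theorem bounds the error and the cost of this walk. Its proof consists of three propositions and twenty-four lemmas. It draws on Toponogov's comparison theorem, the Borell--TIS and Gaussian Poincar\'e inequalities, and a bound from \cite{yan} on a Gaussian process indexed by tangent vectors. In this paper, we prove the theorem with three propositions and four short lemmas, and use none of these tools. The savings come from three observations.

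\emph{Both gradient phases decrease a Euclidean distance.} Expanding a square shows that a step moves closer to any point $y$ for which the tangential part of $y-x$ is small compared with the gradient, up to a curvature term. We take $y=x$ in the first phase and $y=\xn$ in the last. This replaces the separate analysis of the last phase in \cite{wang}, which differentiates the geodesic distance along each edge.

\emph{One tangent space controls the noise near $\xn$.} Let $P_q$ be the tangent projection at $q$, and let $\kappa$ be the extrinsic curvature of $\M$. Then
\begin{equation}\label{eq:idea}
\|P_qz\|\le\|P_{\xn}z\|+\kappa\|z\|\,\dM(q,\xn).
\end{equation}
The hypotheses of the theorem make $\kappa\|z\|$ small. So the last term is a small fraction of the current error and can be absorbed, while the first term is the norm of a single $d$-dimensional Gaussian vector.

\emph{Counting can be done locally.} A small ball of $\M$ projects to a tangent space with distortion at most two. This bounds the degree of the graph, and iterating it bounds the number of landmarks.

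\section{Relationship to the Literature}

The algorithm, the theorem, the vista number and the division into three phases are due to Wang et al.\ \cite{wang}, and theirs is the only earlier proof that we know. We retain two of their arguments: a good neighbor is found by rounding a geodesic step to the net, and the tunnel step is handled by a union bound over landmarks and a covering argument. Later work of Shen et al.\ \cite{shen} studies the complementary problem of producing accurate landmarks from noisy samples.

The local analysis in \cite{wang} builds on Yan et al.\ \cite{yan}, who bound the noise uniformly over all tangent spaces near $\xn$. Their bound remains useful when only $\kappa\sigma\sqrt d$ is small, a regime in which \eqref{eq:idea} does not suffice. The traversal theorem, however, assumes that $\kappa\sigma\sqrt D$ is small. Yan et al.\ use this stronger condition for a related purpose, to obtain local strong convexity.

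Our individual tools are standard. Tracking the squared distance to a comparison point is the usual way to analyze subgradient and normalized gradient methods; see, e.g., \cite{hazan}. Bounds on metric distortion and on the variation of tangent spaces appear in \cite{federer,nsw,blw}, and in \cite{wang} itself. Dasgupta and Freund \cite{df} showed that small pieces of a submanifold have doubling dimension $O(d)$. We prove the versions that we need. Apart from textbook material on geodesics, we import only two classical properties of the reach, stated in Fact~\ref{fact:reach}.

\section{Problem Formulation}

Let $\M\subset\R^D$ be a smooth, connected, geodesically complete submanifold of dimension $d\ge1$. We observe
\[
x=\xn+z,\qquad \xn\in\M,\qquad z\sim\mathcal N(0,\sigma^2I_D).
\]
We write $\dM$ for the geodesic distance, $B_\M(p,r)$ for its closed balls, and $\Delta$ for its diameter. Since $\M$ will have a finite net, $\Delta$ is finite and $\M$ is compact. By the Hopf--Rinow theorem, any $p,q\in\M$ satisfy $p=\exp_q(v)$ for some $v\in T_q\M$ with $\|v\|=\dM(p,q)$. The orthogonal projection onto $T_q\M$ is $P_q$, and $P_q^\perp=I-P_q$.

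As in \cite{wang}, the \emph{extrinsic geodesic curvature} $\kappa$ is the largest acceleration $\|\ddot\gamma\|$ of a unit-speed geodesic. The \emph{reach} $\tau$ is the largest number such that each point at distance less than $\tau$ from $\M$ has a unique nearest point in $\M$.

\section{Mixed-Order Optimization over \texorpdfstring{$\M$}{M}}\label{sec:alg}

The algorithm moves on a finite set of \emph{landmarks} $Q\subset\M$, which carries undirected first-order edges $E^1$ and directed zero-order edges, or \emph{tunnels}, $E^0$. At a landmark $q$, the negative Riemannian gradient of $\frac12\|q-x\|^2$ is
\[
g(q)=P_q(x-q).
\]

\paragraph{First-order Steps.} Let $v$ be the projection of $g(q)$ onto the Euclidean ball $B(0,R_a)$. A step moves from $q$ to an $E^1$-neighbor $q^+$ that minimizes $\|P_q(q^+-q)-v\|$.

\paragraph{The Traversal Algorithm.} The method $\mathtt{101Traversal}$ of \cite{wang} starts at any landmark and runs as follows, with ties broken arbitrarily.
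\begin{description}
\item[Phase I.] Take first-order steps while $\|g(q)\|>\epsilon_1$. Call the final landmark $\qI$.
\item[Phase II.] Among the endpoints of the tunnels leaving $\qI$, move to the one nearest to $x$. Call it $\qII$.
\item[Phase III.] Take first-order steps while $\|g(q)\|>\epsilon_2$. Output the final landmark $q_\star$.
\end{description}
Each landmark stores an orthonormal tangent basis, and the coordinates of its projected edges in that basis. Following \cite{wang}, we therefore charge $Dd+d\deg^1(q)$ operations for a first-order iteration and $D\deg^0(q)$ for Phase II. Here $\deg^i(q)$ counts the edges of $E^i$ leaving $q$.

\section{Theoretical Analysis}

\paragraph{Complexity of the Tunnel Step.} The points of $\M$ for which $q$ is approximately critical form the set
\[
S^\eta_q=\{p\in\M:\|P_q(p-q)\|\le\eta\},
\]
which is $(q+N^\eta_q\M)\cap\M$ in the notation of \cite{wang}. The \emph{vista number} $\$^\eta_r(\M)$ is the maximum, over $q\in\M$, of the number of geodesic balls of radius $r$ needed to cover $S_q^\eta$.

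\paragraph{Main Result.} We write $R$ for the neighbor radius $R_{\rm nbrs}$ of \cite{wang}.

\begin{theorem}\label{thm:main}
Suppose that $\kappa\Delta\ge1$ and $\sigma\sqrt D\le\tau/640$.

\noindent\textbf{Assumptions on $Q$:} In the metric $\dM$, distinct landmarks are at least $\delta$ apart, and every point of $\M$ is within $\delta$ of a landmark. Put $L=\kappa\Delta+\log(\Delta/\delta)$.

\noindent\textbf{Assumptions on $E^1$:} Landmarks $q,q'$ are neighbors exactly when $\|q-q'\|\le R$, where $R=a\delta\le\sigma\sqrt d$ and $a\ge40$.

\noindent\textbf{Assumptions on $E^0$:} Fix $\eta\ge\epsilon_1+11\sigma\sqrt{dL}$. Whenever $q\ne q'$ are landmarks with $q'\in S_q^\eta$, some tunnel leads from $q$ into $B_\M(q',\tau/80)$. Subject to this, $E^0$ has as few edges as possible.\footnote{This is the sense in which ``minimal'' is used in the proof in \cite{wang}. It is needed only for the cost of Phase II.}

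Run the algorithm with
\[
R_a=R-\delta,\qquad \epsilon_1\ge6\kappa\Delta R,\qquad \epsilon_2\ge20\sigma\sqrt d.
\]
Then, with probability at least $1-3e^{-5d}$, it terminates with $\dM(q_\star,\xn)\le2\epsilon_2$, and its number of operations is at most
\begin{equation}\label{eq:cost}
\bigl(Dd+d(6a)^d\bigr)\Bigl(\frac{2\Delta^2}{\epsilon_1R}+\frac{\tau}{R}\Bigr)+D\,\$^\eta_{\tau/160}(\M).
\end{equation}
\end{theorem}

\paragraph{Interpretation.} The main theorem of \cite{wang} is stated in their Section~7, and again with explicit constants in their Appendix~A. Table~\ref{tab:compare} lists all differences between the explicit version and Theorem~\ref{thm:main}. With $C=20$, each of their hypotheses implies ours. Since $\tau\le1/\kappa$ and $R=a\delta$, each of our bounds implies theirs. Thus Theorem~\ref{thm:main} contains their theorem. It also saves a factor $a$ in the number of iterations, and its success probability exceeds $0.97$ in every dimension. The absence of the factor $\max\{\kappa,1\}$ is not a substantive gain, as rescaling removes it from the original statement too.

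\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
& Wang et al.\ \cite[Appendix A]{wang} & Theorem~\ref{thm:main}\\
\midrule
Upper limit on $R$ & $\frac{\sqrt2}{64}\sigma\sqrt d$ & $\sigma\sqrt d$\\
Lower limit on $\eta-\epsilon_1$ & $\delta+14\sigma\sqrt{d(L+\log7)}$ & $11\sigma\sqrt{dL}$\\
Lower limit on $\epsilon_1$ & $\frac{2R}{0.55}\bigl(\frac23+\frac83\kappa\Delta+16\kappa\sigma\sqrt{d(L+\log(100a))}\bigr)$ & $6\kappa\Delta R$\\
Lower limit on $\epsilon_2$ & $C\max\{\kappa,1\}\sigma\sqrt d$ & $20\sigma\sqrt d$\\
\midrule
Failure probability & $4e^{-d/16}+(e/2)^{-D/2}$ & $3e^{-5d}$\\
First-order degree & $(1+4\sqrt2\,ae)^d$ & $(6a)^d$\\
First-order iterations & $\frac{10\Delta^2+20\sigma^2D}{\epsilon_1\delta}+\frac8{\kappa\delta}$ & $\frac{2\Delta^2}{\epsilon_1R}+\frac\tau R$\\
\bottomrule
\end{tabular}
\caption{\textbf{Comparison of Statements.} Hypotheses are above the line and conclusions below it.}
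\label{tab:compare}
\end{table}

\section{Conclusions}

The guarantee for mixed-order traversal follows from one descent inequality and elementary local geometry. The noise enters only through the three inequalities \eqref{eq:noise} below, so the conclusion holds for every vector $z$ that satisfies them, whether or not it is Gaussian. Like the original theorem, ours assumes exact landmarks and tangent spaces. It does not address the approximate graph produced by the online learning method of \cite{wang}.

\appendix
\section*{Appendix}

\section{Main Claims}

\begin{fact}\label{fact:reach}
We have $\kappa\tau\le1$ \cite[Proposition 6.1]{nsw}. For $0<r<\tau$, the nearest-point projection onto $\M$ is $\frac{\tau}{\tau-r}$-Lipschitz on the set of points within distance $r$ of $\M$ \cite[Theorem 4.8(8)]{federer}.
\end{fact}

The hypotheses of Theorem~\ref{thm:main} are in force throughout. They order the length scales as
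\begin{equation}\label{eq:scales}
40\delta\le R\le\sigma\sqrt d\le\sigma\sqrt D\le\frac{\tau}{640},\qquad \tau\le\frac1\kappa\le\Delta,
\end{equation}
and in particular $L\ge1$. We use these relations without further comment. The next three propositions are deterministic, and assume that the noise satisfies
\begin{equation}\label{eq:noise}
\|z\|\le\frac\tau{128},\qquad \|P_{\xn}z\|\le5\sigma\sqrt d,\qquad \max_{q\in Q}\|P_qz\|\le10\sigma\sqrt{dL}.
\end{equation}

\begin{proposition}\label{prop:I}
Phase I stops after at most $2\Delta^2/(\epsilon_1R)$ steps.
\end{proposition}

\begin{proposition}\label{prop:II}
At least one and at most $\$^\eta_{\tau/160}(\M)$ tunnels leave $\qI$, and $\|\qII-\xn\|\le\tau/32$.
\end{proposition}

\begin{proposition}\label{prop:III}
If $\|\qII-\xn\|\le\tau/32$, then Phase III stops after at most $\tau/(12R)$ steps, and $\dM(q_\star,\xn)\le2\epsilon_2$.
\end{proposition}

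\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:noise}, \eqref{eq:noise} holds with probability at least $1-3e^{-5d}$. The propositions then give termination, the error bound and the cost of Phase II. Each first-order iteration costs at most $Dd+d(6a)^d$, by Lemma~\ref{lem:count}. We count the two final stopping tests as additional iterations. Since $\tau/(12R)+2\le\tau/R$, the total is at most \eqref{eq:cost}.
\end{proof}

\section{Phase I Analysis}

The following lemma serves both gradient phases. It uses the elementary estimates of Lemma~\ref{lem:geo}.

\begin{lemma}[Descent]\label{lem:descent}
Let $q\in Q$ and $g=g(q)$. If $y\in\R^D$ satisfies
\begin{equation}\label{eq:cond}
\|P_q(y-x)\|+R\bigl(1+\kappa\|y-q\|\bigr)\le\tfrac25\|g\|,
\end{equation}
then $\|y-q^+\|^2\le\|y-q\|^2-R\|g\|$.
\end{lemma}

\begin{proof}
By \eqref{eq:cond}, $\|g\|>R$, so the step aims at $v=(R-\delta)g/\|g\|$. Choose a landmark $p$ within $\delta$ of $\exp_q(v)$. Then $\|p-q\|\le R$, so $p$ is a neighbor of $q$, and Lemma~\ref{lem:geo}(a) gives $\|P_q(p-q)-v\|\le\delta+\frac12\kappa R^2$. By the choice of $q^+$, the step $s=q^+-q$ also satisfies $\|P_qs-v\|\le\delta+\frac12\kappa R^2$. Hence
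\[
\ip gs=\ip g{P_qs}\ge\bigl(R-2\delta-\tfrac12\kappa R^2\bigr)\|g\|\ge\tfrac9{10}R\|g\|.
\]
Moreover $\|s\|\le R$, and so $\|P_q^\perp s\|\le\kappa R^2$ by Lemma~\ref{lem:geo}(c). Pairing $s$ with the decomposition
\begin{equation}\label{eq:split}
y-q=g+P_q(y-x)+P_q^\perp(y-q),
\end{equation}
and then using \eqref{eq:cond}, we obtain
\begin{align*}
\tfrac12\bigl(\|y-q\|^2-\|y-q^+\|^2\bigr)
&=\ip{y-q}{s}-\tfrac12\|s\|^2\\
&\ge\tfrac9{10}R\|g\|-R\|P_q(y-x)\|-\kappa R^2\|y-q\|-\tfrac12R^2
\ \ge\ \tfrac12R\|g\|.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:I}]
Take $y=x$. Every landmark has $\|x-q\|\le\Delta+\|z\|\le\frac75\Delta$, so the left side of \eqref{eq:cond} is at most $\frac{12}5\kappa\Delta R\le\frac25\epsilon_1$. Thus each step of Phase I decreases $\|x-q\|^2$ by at least $R\epsilon_1$. Initially this quantity is at most $2\Delta^2$.
\end{proof}

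\section{Phase II Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:II}]
Write $q=\qI$. First, every $p\in\M$ is within geodesic distance $4\delta$ of a landmark other than $q$. Indeed, $\M$ is connected and $\Delta>6\delta$, so some $p'\in\M$ has $\dM(p,p')=3\delta$. The landmarks nearest to $p$ and to $p'$ are distinct, and both lie in $B_\M(p,4\delta)$.

Choose such a landmark $q'\ne q$ for $p=\xn$. Since $q'-q=(x-q)-z+(q'-\xn)$,
\[
\|P_q(q'-q)\|\le\epsilon_1+10\sigma\sqrt{dL}+4\delta\le\eta.
\]
So there is a tunnel from $q$ to some $q''\in B_\M(q',\tau/80)$. As $\|\qII-x\|\le\|q''-x\|$, we get
\[
\|\qII-\xn\|\le\|q''-\xn\|+2\|z\|\le\frac\tau{80}+4\delta+\frac\tau{64}\le\frac\tau{32}.
\]

To count tunnels, cover $S^\eta_q$ by at most $\$^\eta_{\tau/160}(\M)$ balls of radius $\tau/160$. Move each center by at most $4\delta\le\tau/160$ to a landmark other than $q$. Tunnels from $q$ to these landmarks meet the requirement on $E^0$ at $q$, and the requirements at other landmarks do not involve tunnels leaving $q$. By minimality, $\deg^0(q)\le\$^\eta_{\tau/160}(\M)$.
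\end{proof}

\section{Phase III Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:III}]
Let $q$ be a landmark with $r=\|q-\xn\|\le\tau/32$, and put $m=\max\{\|g(q)\|,\epsilon_2\}$. By Lemma~\ref{lem:geo}(b,c) and \eqref{eq:noise},
\[
\|P_qz\|\le\|P_{\xn}z\|+\tfrac43\kappa\|z\|r\le\frac m4+\frac r{96},
\qquad
\|P_q^\perp(\xn-q)\|\le\kappa r^2\le\frac r{32}.
\]
Inserting these bounds into \eqref{eq:split} with $y=\xn$ gives $r\le\frac54m+\frac r{24}$. Therefore
\[
r\le\tfrac43m.
\]

If the algorithm stops at $q$, then $m=\epsilon_2$, and $\dM(q,\xn)\le\frac43r\le\frac{16}9\epsilon_2\le2\epsilon_2$.

Otherwise $m=\|g(q)\|$. Since $R\le\epsilon_2/20\le m/20$, the left side of \eqref{eq:cond} for $y=\xn$ is at most
\[
\Bigl(\frac14+\frac1{72}+\frac1{20}\cdot\frac{33}{32}\Bigr)m\le\frac25m.
\]
By Lemma~\ref{lem:descent}, $r_+=\|q^+-\xn\|$ satisfies $r^2-r_+^2\ge Rm$. Hence $r_+<r$ and
\[
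r-r_+\ge\frac{Rm}{2r}\ge\frac38R.
\]
By induction, all iterates stay within $\tau/32$ of $\xn$, and there are at most $(\tau/32)/(3R/8)=\tau/(12R)$ steps.
\end{proof}

\section{Supporting Results}

\begin{lemma}[Local Geometry]\label{lem:geo}
Let $p,q\in\M$, $v\in T_q\M$ and $w\in\R^D$.
\begin{itemize}
\item[(a)] $\|\exp_q(v)-q-v\|\le\frac12\kappa\|v\|^2$.
\item[(b)] $\|P_qw\|\le\|P_pw\|+\kappa\|w\|\,\dM(p,q)$.
\item[(c)] If $\|p-q\|\le\tau/2$, then $\dM(p,q)\le\frac43\|p-q\|$ and $\|P_q^\perp(p-q)\|\le\kappa\|p-q\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Taylor's formula to $t\mapsto\exp_q(tv)$, whose acceleration has norm at most $\kappa\|v\|^2$.

(b) The function $h(q)=\ip wq$ on $\M$ has Riemannian gradient $P_qw$. Along a unit-speed geodesic, $\operatorname{Hess}h(\dot\gamma,\dot\gamma)=\ip w{\ddot\gamma}$ has absolute value at most $\kappa\|w\|$. The Hessian is symmetric, so its operator norm is at most $\kappa\|w\|$. It is the covariant derivative of the gradient, so the norm of the gradient is $\kappa\|w\|$-Lipschitz for $\dM$.

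(c) The segment from $q$ to $p$ stays within $\tau/4$ of $\M$. By Fact~\ref{fact:reach}, it projects to a path in $\M$ of length at most $\frac43\|p-q\|$. Now write $p=\exp_q(u)$ with $\|u\|=\dM(p,q)$. Since $P_q^\perp u=0$, part (a) gives $\|P_q^\perp(p-q)\|\le\frac12\kappa\|u\|^2\le\frac89\kappa\|p-q\|^2$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Every landmark has $\deg^1(q)\le(6a)^d$, and $|Q|\le e^{18dL}$.
\end{lemma}

\begin{proof}
Let $r\le1/(4\kappa)$ and $q,q'\in B_\M(p,r)$. Write $q'=\exp_q(v)$ with $\ell=\|v\|=\dM(q,q')\le2r$. By Lemma~\ref{lem:geo}(a,b),
\[
\|P_p(q'-q)\|\ge\|P_pv\|-\tfrac12\kappa\ell^2\ge\ell-\kappa r\ell-\tfrac12\kappa\ell^2\ge\tfrac12\ell.
\]
So $q\mapsto P_p(q-p)$ sends a $t$-separated subset $A$ of $B_\M(p,r)$ injectively to a $t/2$-separated subset of a Euclidean $d$-ball of radius $r$. The open balls of radius $t/4$ about the image points are disjoint, and comparing volumes gives
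\begin{equation}\label{eq:pack}
|A|\le(1+4r/t)^d.
\end{equation}
The neighbors of $q$ lie in $B_\M(q,\frac43R)$ by Lemma~\ref{lem:geo}(c). Hence $\deg^1(q)\le(1+\frac{16}3a)^d\le(6a)^d$.

Now put $\rho=1/(8\kappa)$ and fix $p\in\M$. Any ball of radius $2\rho$ is covered by at most $9^d$ balls of radius $\rho$: center them at a maximal $\rho$-separated subset and apply \eqref{eq:pack}. If some balls of radius $\rho$ cover $B_\M(p,k\rho)$, then the concentric balls of radius $2\rho$ cover $B_\M(p,(k+1)\rho)$, as one sees by moving toward $p$ along a minimizing geodesic. By induction, $B_\M(p,(k+1)\rho)$ is covered by at most $9^{kd}$ balls of radius $\rho$. For $k=\lfloor8\kappa\Delta\rfloor$, they cover all of $\M$. By \eqref{eq:pack}, each contains at most $(1+\frac1{2\kappa\delta})^d\le(\Delta/\delta)^d$ landmarks. Since $8\log9<18$,
\[
|Q|\le9^{8\kappa\Delta d}(\Delta/\delta)^d\le e^{18dL}.\qedhere
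\]
\end{proof}

\begin{lemma}[Noise]\label{lem:noise}
The inequalities \eqref{eq:noise} hold with probability at least $1-3e^{-5d}$.
\end{lemma}

\begin{proof}
For a fixed orthogonal projection $P$ of rank $k$, we have $\mathbb E\exp\bigl(\|Pz\|^2/(4\sigma^2)\bigr)=2^{k/2}\le e^{k/2}$. By Markov's inequality,
\[
\mathbb P\bigl[\|Pz\|>t\sigma\sqrt k\bigr]\le e^{k/2-kt^2/4}.
\]
Take $t=5$, with $P=I$ and with $P=P_{\xn}$. Since $5\sigma\sqrt D\le\tau/128$, each of the first two inequalities fails with probability at most $e^{-5d}$. For the third, take $t=10\sqrt L$ and sum over $q\in Q$. By Lemma~\ref{lem:count}, it fails with probability at most $e^{18dL+d/2-25dL}\le e^{-5d}$.
\end{proof}

\end{document}
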